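# Boosting a Learner That Tunes Itself

Claude

*Autonomous unpublished manuscript*

$L_2$Boost refits residuals with a learner whose smoothing parameter is fixed in advance, and it must be stopped before it interpolates. This article asks what happens when the learner is tuned afresh on each residual vector, in the usual way, and boosting is never stopped. For smoothing splines tuned by $C_p$ or generalized cross-validation, the learner weakens and the algorithm halts by itself. The squared error of every iterate is then asymptotically between $8/9$ and $1$ times that of the best cubic spline, and both constants are attained. Thus overfitting disappears, but so does adaptation to higher-order smoothness. Tuning by the gain per degree of freedom restores adaptation: after $O(\log^2 n)$ steps the algorithm halts, within a constant factor of the best boosting schedule and a logarithmic remainder. For penalized trees and componentwise splines, in regression and classification, the true error decreases at every step with high probability. Finally, boosting a model selector with shrinkage gives an oracle inequality with leading constant one. This fails without shrinkage, and the logarithmic factor in its remainder cannot be removed.

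KEY WORDS: Aggregation; Early stopping; Generalized cross-validation; Oracle inequality; Shrinkage; Smoothing spline.

## 1. INTRODUCTION

Bühlmann and Yu (2003) established two facts about boosting a fixed smoothing spline. Stopped at the right iteration, it adapts to smoothness of higher order than that of the spline. Left to run, it reproduces the data. They also argued that little is gained by boosting a learner that is already strong.

These conclusions concern a learner that is frozen before the first step. A smoothing spline is seldom used like that elsewhere. It normally chooses its own smoothing parameter from whatever response it receives. Such a learner is strong at the first step, but it may become weak later, or decline to fit anything. What does boosting do to it? In particular, is a stopping rule still needed?

Later theory has mostly kept the learner fixed and studied when to stop. Raskutti, Wainwright, and Yu (2014) gave a rule that is optimal for a given kernel class. Hold-out selection along a sufficiently long path adapts to unknown smoothness (Caponnetto and Yao 2010). Sequential rules based on the size of the residuals adapt over a restricted range (Blanchard, Hoffmann, and Reiß 2018; Celisse and Wahl 2021), and Hines and Hines (2026) proposed score tests on validation data. Without stopping, componentwise splines also converge to the saturated fit (Schulte and Rügamer 2025).

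Learners that change between steps have appeared as well. Hanke and Groetsch (1998) studied prescribed sequences of penalties under deterministic noise. Sparse boosting (Bühlmann and Yu 2006) selects variables by a criterion involving the whole boosting operator. Closest to our question are tree algorithms that charge each new tree for its complexity (Chen and Guestrin 2016; Lunde, Kleppe, and Skaug 2020). We know of no oracle inequality for the limit of such an algorithm, and of no analysis of the retuned spline.

We obtain three main results:

1. A retuned spline essentially never overfits. For a spline of order $r$, boosting multiplies the optimal squared error by a factor that is asymptotically in $[4r/(4r+1),1]$. Both ends are attained.
2. If the spline maximizes its gain per degree of freedom, then boosting halts after $O(\log^2n)$ steps and matches, up to a constant and a logarithmic remainder, the best choice of learners, step sizes, and stopping time.
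3. Boosting a penalized least squares selector to convergence, with shrinkage, gives an oracle inequality with leading constant one. Without shrinkage the remainder can be larger by a power of $n$.

Section 2 describes the algorithm. Section 3 contains results 1 and 2, and Section 4 treats general learners and result 3. Section 5 concludes.

## 2. $L_2$ BOOSTING WITH A SELF-TUNED LEARNER

We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with deterministic predictors and $n\ge3$. Functions are identified with their vectors of values at the design, and $\|\cdot\|$ is the Euclidean norm. The average squared error of a fit $\widehat F$ is therefore $n^{-1}\|\widehat F-f\|^2$.

A *self-tuned learner* looks at a response $u$, picks a matrix $S$ from a given family, and returns $Su$. One available choice is to *abstain*, that is, to return zero. The *gain* of $S$ is
$$\Gamma(S,u)=\|u\|^2-\|u-Su\|^2 .$$

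**Retuned $L_2$Boost with shrinkage $\nu\in(0,1]$**

*Step 1 (initialization).* Take an initial fit $\widehat F_0$ and put $m=0$.

*Step 2 (tuning).* Give the residuals $u_m=Y-\widehat F_m$ to the learner. Call its choice $S_{(m)}$.

*Step 3 (update).* Put $\widehat F_{m+1}=\widehat F_m+\nu S_{(m)}u_m$, and return to Step 2 with $m+1$.

The learner knows nothing about earlier steps. After it abstains, the residuals no longer change. We then say that the algorithm *halts*, and write $\widehat F_\infty$ for the final fit.

## 3. SMOOTHING SPLINES AS SELF-TUNED LEARNERS

In this section the $x_i$ are distinct points of an interval and the errors are iid $\mathcal N(0,\sigma^2)$. Let $S_t$ be the smoother that minimizes
$$n^{-1}\sum_i\{u_i-g(x_i)\}^2+t^{-1}\int \{g^{(r)}\}^2 .$$
Large $t$ means a strong learner, and $r=2$ gives the cubic spline. We take $\widehat F_0$ to be the least squares polynomial of degree less than $r$. All residuals then lie in the orthogonal complement of these polynomials, which has dimension $N=n-r$. There the $S_t$ have common orthonormal eigenvectors, with eigenvalues
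$$s_k(t)=\frac{t}{t+\kappa_k},\qquad 0<\kappa_1\le\dots\le\kappa_N .$$
Write $\mu_k$ for the coordinates of $f$ in this basis, and put
$$\mathrm{df}(t)=\sum_k s_k(t),\qquad \ell=\log(n+\|f\|/\sigma).$$
For a bounded regression function, $\ell$ is of order $\log n$.

The learner chooses $t$ from $\mathcal T=\{0\}\cup[1,\infty]$. Here $t=0$ is abstention, and the lower limit 1 could be any positive constant. The two standard choices are the smallest minimizers of
$$C_p:\ \ \|u-S_tu\|^2+2\sigma^2\mathrm{df}(t),\qquad\qquad \mathrm{GCV}:\ \ \frac{\|u-S_tu\|^2}{\{N-\mathrm{df}(t)\}^2},$$
with values at $t=\infty$ defined by continuity. Let $t_m$ be the choice made for $u_m$.

### 3.1 Resistance to Overfitting

The learner weakens without being told to.

**Proposition 1.** For $C_p$ and for GCV, and for any data and any $\nu$, we have $t_0\ge t_1\ge t_2\ge\cdots$.

A proof is given in the Appendix. Call a step *justified* if $t_m\in\mathcal T$ and
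$$\Gamma(S_{t_m},u_m)\ge 2\sigma^2\mathrm{df}(t_m).\tag{1}$$
Every $C_p$ step is justified, by comparison with $t=0$. A justified step with $t_m>0$ lowers the residual sum of squares by at least $2\nu\sigma^2\mathrm{df}(1)$, so there are only finitely many of them.

**Theorem 1.** For any design, the following holds with probability at least $1-n^{-2}$ and a constant $C$ depending only on $r$.

a. For every $\nu$ and every sequence of justified steps,
$$\|\widehat F_m-f\|\le\|\widehat F_j-f\|+C\sigma\ell\qquad\text{for all } 0\le j\le m\le\infty .$$

b. For the $C_p$ learner with $\nu=1$,
$$\sup_{m\ge1}\|\widehat F_m-f\|\le\min_{t\in\mathcal T}\|S_tY-f\|+C\sigma\ell .$$

A proof is given in the Appendix. For bounded $f$, part a says that even an oracle who knows $f$ can lower the root mean squared error by only $O(n^{-1/2}\log n)$ through early stopping. For $m=1$, part b is a form of the known optimality of $C_p$ (Li 1986; Kneip 1994). The new point is that it persists for all $m$.

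The reason is that the learner pays the full price $\mathrm{df}(t_m)$ at each step, although part of the noise has already been removed from its input. Its decision to fit is therefore conservative for the boosted estimator as a whole.

### 3.2 What Boosting Adds to a Tuned Spline

We use two conditions on the eigenvalues.

(A) $c_1k^{2r}\le\kappa_k\le c_2k^{2r}$ for $1\le k\le N$, with $c_1,c_2>0$ independent of $n$.

(B) $\kappa_k/k^{2r}$ tends to a fixed positive limit whenever $k\to\infty$ and $k/n\to0$.

Condition (A) holds for quasi-uniform designs (Utreras 1988), which are the designs used by Bühlmann and Yu (2003). Both conditions are checked for equally spaced designs in the Appendix. Let
$$R^*=\min_{t\in\mathcal T}\mathbb E\|S_tY-f\|^2$$
be the risk of the best spline.

**Theorem 2.** Assume (A) and (B). Let $f=f_n$ be any sequence with $\ell^2=o(R^*/\sigma^2)$ and $R^*/\sigma^2=o(n)$. Use the $C_p$ or the GCV learner with $\nu=1$. Then, with probability tending to 1:

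a. The algorithm halts after $O(\log n)$ steps.

b. Uniformly in $1\le m\le\infty$,
$$\frac{4r}{4r+1}-o(1)\ \le\ \frac{\|\widehat F_m-f\|^2}{R^*}\ \le\ 1+o(1).$$

c. At $m=\infty$, the ratio tends to $4r/(4r+1)$ if $\mu=(\sigma\sqrt n,0,\dots,0)$, and to 1 if $\mu_k^2=\sigma^2n/\kappa_k$.

A proof is given in the Appendix. The assumptions on $R^*$ hold for every fixed $f$ with a square integrable $r$th derivative, other than a polynomial of degree less than $r$. Indeed, $R^*$ then lies between multiples of $n^{1/(4r+1)}$ and $n^{1/(2r+1)}$.

Thus boosting a GCV-tuned cubic spline asymptotically never hurts, and it never saves more than one ninth of the error. Bühlmann and Yu (2003, cor. 1) observed that boosting leaves a projection unchanged. Theorem 2 shows that tuning makes a spline behave almost like a projection, and it gives the exact size of the difference.

The theorem also shows what is lost. In the first example of part c, the average squared error is of order $n^{-4r/(4r+1)}$, whereas a fixed weak learner, suitably stopped, attains $n^{-1}$ up to a logarithm. The tuned learner admits too much variance at its first step, and later steps cannot remove it.

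### 3.3 Adaptation to Higher-Order Smoothness

The remedy is to divide the gain by the degrees of freedom instead of subtracting them. Put
$$\rho(u)=\max_{1\le t\le N^{2r}}\frac{\Gamma(S_t,u)}{\mathrm{df}(t)} .$$
The *ratio learner* uses a maximizing $t$ if $\rho(u)>2\sigma^2$, and abstains otherwise. Its steps are justified, so Theorem 1a applies.

We compare it with all nonrandom boosting schedules. Let $R^\circ$ be the infimum of $\mathbb E\|\widehat F_m-f\|^2$ over all $m$, all $t_0,\dots,t_{m-1}\in[0,\infty)$, and all step sizes $\nu_0,\dots,\nu_{m-1}\in(0,1]$. These may depend on $f$ but not on the data. In particular, $R^\circ$ is at most the risk of any fixed spline learner at its best iteration.

**Theorem 3.** Assume (A), and use the ratio learner with $\nu=1$. For every $f$, with probability at least $1-n^{-2}$, the algorithm halts within $C\ell^2$ steps and
$$\|\widehat F_\infty-f\|^2\le C\,(R^\circ+\sigma^2\ell^2).$$
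The constant $C$ depends only on $r$, $c_1$, and $c_2$.

A proof is given in the Appendix. To obtain rates, suppose that $\|f\|^2=O(n)$ and $n^{-1}\sum_k k^{2\beta}\mu_k^2\le M$. This is the form in which smoothness enters the proof of Bühlmann and Yu (2003, thm. 3). Taking $t_j=\tau/m$ and $m\to\infty$ gives $R^\circ=O(n\tau^{-\beta/r}+\tau^{1/(2r)})$ for $\tau\geq 1$. Hence
$$n^{-1}\|\widehat F_\infty-f\|^2=O_P\big(n^{-2\beta/(2\beta+1)}\big)\qquad\text{for every }\beta>0 .$$
Their theorem reaches this minimax rate after a number of steps of order $n^{2r/(2\beta+1)}$, which depends on the unknown $\beta$. Here it is reached at convergence, after $O(\log^2n)$ steps, each involving a one-dimensional search.

## 4. SELF-TUNED LEARNERS IN HIGH DIMENSIONS AND IN CLASSIFICATION

Now let the predictors be arbitrary points of $\mathbb R^d$, and take $\widehat F_0=0$. We assume only that
$$\mathbb E\exp\langle a,\varepsilon\rangle\le\exp(\sigma^2\|a\|^2/2)\qquad\text{for all }a\in\mathbb R^n.\tag{2}$$
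This covers the two-class problem with independent $Y_i\in\{-1,1\}$ and $f(x_i)=\mathbb EY_i$. There (2) holds with $\sigma=1$, so no variance needs to be known. The average excess misclassification risk of $\mathrm{sign}(\widehat F)$ at the design points is at most $n^{-1/2}\|\widehat F-f\|$.

### 4.1 Componentwise Splines and Trees

Consider a finite family of nonzero symmetric matrices $S$ with eigenvalues in $[0,1]$. Following Birgé and Massart (2001), choose weights with $\sum_S e^{-w_S}\le\pi<1$, and put
$$\mathrm{pen}(S)=16\sigma^2(\mathrm{tr}\,S+w_S),\qquad \mathrm{pen}(0)=0.$$

**Theorem 4.** Assume (2). Suppose that the learner either abstains or chooses, by any method, a member of the family whose gain is at least its penalty. Then the algorithm halts. With probability at least $1-\pi$, for all $\nu$ and $m$,
$$\|\widehat F_{m+1}-f\|^2\le\|\widehat F_m-f\|^2-\frac\nu8\,\Gamma(S_{(m)},u_m).$$

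A proof is given in the Appendix. It adapts the monotonicity argument for Landweber iteration under the discrepancy principle (see Hanke, Neubauer, and Scherzer 1995).

One example is the componentwise smoothing spline, tuned over the $d$ predictors and a grid of smoothing parameters. Another is the family of least squares fits on axis-parallel trees. There are at most $(4dn)^k$ such fits with $k$ nonempty leaves, so $w=k\log(8dn^2)$ allows $\pi=1/n$. The penalty is then a fixed charge per leaf, as in Chen and Guestrin (2016). The tree may be grown greedily.

### 4.2 The Role of Shrinkage

Suppose now that the family consists of the orthogonal projections $P_V$ onto subspaces $V\in\mathcal V$, and write $\mathrm{pen}(V)$ for $\mathrm{pen}(P_V)$. The *selector* is the learner that minimizes
$$\|u-P_Vu\|^2+\mathrm{pen}(V)$$
over $\mathcal V$ and the zero subspace.

**Theorem 5.** Assume (2), and boost the selector with any $\nu\le3/4$. For every $f$, with probability at least $1-\pi$,
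$$\|\widehat F_\infty-f\|^2\le\min_{V\in\mathcal V}\left\{\|f-P_Vf\|^2+6\,\mathrm{pen}(V)\log\Big(e+\frac{\|f\|^2}{\mathrm{pen}(V)}\Big)\right\}.\tag{3}$$

A proof is given in the Appendix. For example, let $f$ be a Hölder function of order $\beta\le1$ of $d_0$ unknown coordinates in $[0,1]^d$. Take for $V$ a regular partition in these coordinates. Then (3) shows that boosting optimally penalized trees to convergence attains the rate $n^{-2\beta/(2\beta+d_0)}$, up to logarithms of $n$ and $d$, on every design.

The notable feature of (3) is the constant one in front of the approximation error. Procedures that select a single candidate cannot in general combine this constant with so small a remainder (Juditsky, Rigollet, and Tsybakov 2008). Aggregation methods designed for the purpose can, and they do not need the last logarithm (Dai, Rigollet, and Zhang 2012; Bellec 2018). Those methods modify the fitting criterion to create a negative quadratic term that absorbs the noise. In our proof, ordinary shrinkage supplies that term, and the selector is left as it is.

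The next result shows that both the shrinkage and the logarithm are needed.

**Proposition 2.** Let the errors be iid $\mathcal N(0,1)$. Consider families of at most $n$ lines with all weights equal to $2\log n$, and $\|f\|^2\sim n$, so that the remainder in (3) is of order $\log^2n$.

a. For $\nu=1$ there are a family and an $f$ such that, for large $n$ and with probability at least $1/8$,
$$\|\widehat F_\infty-f\|^2\ge\min_V\|f-P_Vf\|^2+n^{1/4}.$$

b. For $\nu=1/2$ there are a family and an $f$ on one of its lines such that $\|\widehat F_\infty-f\|^2\ge c\log^2n$ with probability tending to 1, where $c>0$ is a constant.

A proof is given in the Appendix.

## 5. DISCUSSION AND CONCLUDING REMARKS

Our results concern the error at the design points. Apart from GCV and classification, they take $\sigma$ as known. Theorem 5 needs exact minimization by the learner, whereas Theorem 4 does not. We have not determined the sharp constants in Theorem 2 for $\nu<1$, and the constant 16 in Section 4 is not meant as a practical recommendation.

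The main conclusions are these:

1. The need to stop $L_2$Boost comes from freezing the learner. A learner that must pay for its complexity at each step can be boosted to convergence.
2. With $C_p$ or GCV, boosting a cubic spline saves asymptotically between nothing and one ninth of the squared error.
3. Tuning for the best single fit prevents higher-order adaptation. Tuning by gain per degree of freedom gives adaptation and halts in $O(\log^2n)$ steps.
4. For a learner that selects a model, shrinkage makes boosting an aggregation procedure. This can lower the excess error by a power of $n$.

## APPENDIX: PROOFS

### Preliminaries for Section 3

By scaling, take $\sigma=1$. We work in the eigenbasis, where the data are $Z=\mu+\xi$ with $\xi\sim\mathcal N(0,I_N)$. Products of vectors are coordinatewise, and unmarked sums run over $k$. Put $q(t)=1-s(t)$ and $\alpha=1/(2r)$. Constants $c,C$ may change from line to line.

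We have $u_m=(1-b_m)Z$, where
$$b_m=1-\prod_{j<m}\{1-\nu s(t_j)\}$$
is nonincreasing in $k$ with values in $[0,1]$. For any such vector $b$, define
$$L(b)=\|bZ-\mu\|^2,\qquad R(b)=\|(1-b)\mu\|^2+\|b\|^2,$$
$$U(b)=\|(1-b)Z\|^2+2\sum b-\|\xi\|^2 .$$
Then $\|\widehat F_m-f\|^2=L(b_m)+\chi$, where $\chi$ is the squared norm of the polynomial part of $\varepsilon$.

Uniform control of estimated risk over monotone multipliers goes back to Beran and Dümbgen (1998). We need a version whose error scales with the risk.

**Lemma A.1.** There is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which $\chi\le C\ell$ and the following hold for all $w,b\in[0,1]^N$:
$$\Big|\sum w(\xi^2-1)\Big|\le C\ell(\|w\|+1),\quad \sum w\xi^2\le2\sum w+C\ell\qquad(w\text{ nonincreasing}),\tag{A.1}$$
$$\Big|\sum w\mu\xi\Big|\le C\ell(\|w\mu\|+1)\qquad(w\text{ nondecreasing}),\tag{A.2}$$
$$|L(b)-R(b)|+|U(b)-R(b)|\le C\ell\big(\sqrt{R(b)}+1\big)\qquad(b\text{ nonincreasing}).\tag{A.3}$$

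*Proof.* Standard chi-squared and normal tail bounds, with a union bound, give an event of the stated probability on which $\chi\le C\ell$ and, for all $j$,
$$\Big|\sum_{k\le j}(\xi_k^2-1)\Big|\le C(\sqrt{j\ell}+\ell),\qquad \Big|\sum_{k\ge j}\mu_k\xi_k\Big|\le C\Big(\ell\sum_{k\ge j}\mu_k^2\Big)^{1/2}.$$
Write $w_k=\int_0^1\mathbf 1_{[w_k>y]}\,dy$. For nonincreasing $w$, let $J(y)=\#\{k:w_k>y\}$, so that $\int_0^12yJ(y)\,dy=\|w\|^2$. Splitting at $y=e^{-\ell}$ and using the Cauchy–Schwarz inequality,
$$\int_0^1\sqrt{J(y)}\,dy\le e^{-\ell}\sqrt N+\sqrt\ell\,\|w\|\le1+\sqrt\ell\,\|w\| .$$
This gives the first part of (A.1). The second follows from $\sum_{k\le j}\xi_k^2\le2j+C\ell$. For (A.2), repeat the argument with $J(y)=\sum_{w_k>y}\mu_k^2\le\|\mu\|^2$. Finally,
$$U-R=2\sum(1-b)^2\mu\xi+\sum(b^2-2b)(\xi^2-1),$$
$$L-R=2\sum\{(1-b)^2-(1-b)\}\mu\xi+\sum b^2(\xi^2-1),$$
and (A.3) follows. ∎

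Solving the quadratic inequalities in (A.3) gives, on $\mathcal E$ and for nonincreasing $b,b'$,
$$U(b)\le U(b')\ \Longrightarrow\ \sqrt{L(b)}\le\sqrt{L(b')}+C\ell .\tag{A.4}$$

We also use some elementary facts. If $W=\prod_jq(t_j)$ and $T=\sum_jt_j$, then
$$\frac{T}{T+\kappa}\le1-W\le1-W^2\le\min(1,2T/\kappa).\tag{A.5}$$
Under (A), comparison with integrals gives
$$\sum\min(1,a/\kappa)\le Ca^\alpha\ \ (a>0),\qquad \mathrm{df}(t)\asymp\sum s(t)^2\asymp\min(t^\alpha,N)\ \ (t\ge1).\tag{A.6}$$

Assume (B) as well, and let $t\to\infty$ with $t^\alpha=o(n)$. By dominated convergence, $t^{-\alpha}\sum s(t)^j$ tends to a common multiple of $I_j=\int_0^\infty(1+y^{2r})^{-j}dy$. Integration by parts gives $I_{j+1}=(1-\alpha/j)I_j$. Hence
$$\eta(t):=\frac{\sum s(t)q(t)}{\mathrm{df}(t)}\to\alpha,\qquad \frac{\sum s(t)^2q(t)}{\sum s(t)^2}\to\frac1{4r}.\tag{A.7}$$

*Equally spaced designs.* Let the spacing be $h$. Let $\Delta$ be the $N\times n$ matrix of $r$th differences, and $G$ the Gram matrix of $N$ consecutive cardinal B-splines of order $r$. The least value of $\int\{g^{(r)}\}^2$ among interpolants of $y$ is $h^{1-2r}(\Delta y)^TG^{-1}\Delta y$. So the $\kappa_k$ are $nh^{1-2r}$ times the generalized eigenvalues of $(\Delta\Delta^T,G)$.

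For $n>2r$, these two banded Toeplitz matrices are principal submatrices of $n\times n$ circulants. Their symbols are $\{2\sin(\omega/2)\}^{2r}$ and a positive continuous function equal to 1 at $\omega=0$. Cauchy interlacing shifts indices by at most $r$, which gives (A) and (B).

### Proof of Proposition 1

We may assume $t_m<\infty$ and $u_m\ne0$. It suffices to show that no finite $t>t_m$ is better than $t_m$ for the response $u_{m+1}$.

For $C_p$, since $|u_{m+1}|\le|u_m|$ coordinatewise,
$$\sum\{q(t_m)^2-q(t)^2\}u_{m+1}^2\le\sum\{q(t_m)^2-q(t)^2\}u_m^2\le2\{\mathrm{df}(t)-\mathrm{df}(t_m)\}.$$

For GCV, the ratio $\|q(t)u\|^2/\|q(t_m)u\|^2$ is a weighted mean of the nondecreasing sequence $\{(t_m+\kappa_k)/(t+\kappa_k)\}^2$. Passing from $u_m$ to $u_{m+1}$ multiplies the weights by the nondecreasing sequence $\{1-\nu s_k(t_m)\}^2$. By Chebyshev's association inequality, the mean does not decrease. ∎

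### Proof of Theorem 1

We have $1-(1-\nu s)^2\ge\nu\{1-(1-s)^2\}$ and $b_{m+1}-b_m\le\nu s(t_m)$. Therefore
$$U(b_{m+1})-U(b_m)\le\nu\{2\,\mathrm{df}(t_m)-\Gamma(S_{t_m},u_m)\}.\tag{A.8}$$
By (1), $U(b_m)$ is nonincreasing in $m$, and (A.4) gives part a. For part b, use $U(b_m)\le U(b_1)\le U(s(t))$ for all $t\in\mathcal T$. Adding the common term $\chi$ under the square roots preserves these inequalities. ∎

### Proof of Theorem 2

We argue deterministically along an arbitrary sequence of outcomes in $\mathcal E$. The polynomial part contributes $o(R^*)$ and is ignored. Let $t^*$ attain $R^*$.

*Step 1: reduction of GCV to $C_p$.* If GCV chooses $t_m<\infty$, the tangent inequality for the convex function $y\mapsto(N-y)^2$ shows that $t_m$ also minimizes
$$\|q(t)u_m\|^2+2v_m\,\mathrm{df}(t),\qquad v_m=\frac{\|u_{m+1}\|^2}{N-\mathrm{df}(t_m)}.\tag{A.9}$$
For $C_p$, put $v_m=1$.

We claim that $v_0\to1$ for GCV. Let $H(t)=N\|q(t)Z\|^2/\{\sum q(t)\}^2$. Since $R^*=o(n)$, Lemma A.1 and (A.6) give $H(t^*)\to1$.

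Put $w=q(t)/q_N(t)$. This vector is nondecreasing and $w_k\ge\kappa_k/\kappa_N$, so $\sum w\ge cN$. By (A.2), and by (A.1) applied to $1$ and $1-w^2$,
$$H(t)\ge N\sum w^2\Big/\Big(\sum w\Big)^2-o(1)\ge 1-o(1)$$
uniformly in $t$. If $\mathrm{df}(t)\ge\epsilon n$, then $t\ge c(\epsilon n)^{2r}$, and so $w_k\le C_\epsilon(k/N)^{2r}$. A fixed fraction of the $w_k$ then lie below half their mean, which gives $H(t)\ge1+c_\epsilon-o(1)$. Thus $\mathrm{df}(t_0)=o(n)$ and $H(t_0)\to1$, proving the claim.

For both learners, (A.9) now gives
$$U(s(t_0))\le U(s(t^*))+o(1)\{\mathrm{df}(t_0)+\mathrm{df}(t^*)\}.$$
Because $\mathrm{df}(t)\le CR(s(t))$, it follows from (A.3) that
$$R(s(t_0))=(1+o(1))R^*,\qquad \mathrm{df}(t_0)=O(R^*).\tag{A.10}$$
If $t_0=0$, parts a and b follow. Assume from now on that $t_0\ge1$.

*Step 2: all later steps together are weak.* Whenever $t_i\ge1$, the right derivative of (A.9) at $t_i$ is nonnegative. Since $t\,s'(t)=s(t)q(t)$, this reads
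$$\sum s(t_i)\,u_{i+1}^2\le v_i\,\eta(t_i)\,\mathrm{df}(t_i),\tag{A.11}$$
with equality if $t_i>1$. For $m>i$, put $\theta_{i,m}=\sum_{i<j<m}t_j/t_i$ and $W=\prod_{i<j<m}q(t_j)$. By (A.5),
$$1-W^2\le(1+2\theta_{i,m})\,s(t_i).\tag{A.12}$$
Compare each $t_j$ with 0 in (A.9), and then use (A.11) and (A.12). This gives
$$2\sum_{i<j<m}v_j\,\mathrm{df}(t_j)\le\|u_{i+1}\|^2-\|u_m\|^2\le(1+2\theta_{i,m})\,v_i\,\eta(t_i)\,\mathrm{df}(t_i).\tag{A.13}$$

Proposition 1 and concavity of df give $\sum_{i<j<m}\mathrm{df}(t_j)\ge\theta_{i,m}\mathrm{df}(t_i)$. By (A.6), $\eta(t)\le1-c_0$ for all $t\ge1$ and some $c_0>0$. So if $v_j\ge(1-\delta)v_i$ for $i<j<m$, with $\delta\le c_0/2$, then
$$\theta_{i,m}\le\frac{\eta(t_i)}{2\{1-\delta-\eta(t_i)\}}\le\frac1{c_0}.\tag{A.14}$$

For GCV we check the condition on the $v_j$ by induction, starting from $\theta_{0,1}=0$. If $\theta_{0,m}\le1/c_0$, then $\theta_{0,m+1}\le1/c_0+1$. The second inequality of (A.13) then gives $\|u_1\|^2-\|u_{m+1}\|^2=o(n)$, uniformly in $m$. Hence $v_j=1+o(1)$ for $j\le m$, and (A.14) gives $\theta_{0,m+1}\le1/c_0$. Consequently $\sup_j|v_j-1|\to0$, and (A.14) holds for all $i,m$ with $\delta=o(1)$.

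By (A.14), the tail sums $\sum_{j\ge i}t_j$ decrease geometrically in $i$. They start at $O(n^{2r})$ and are either zero or at least 1. This proves part a.

*Step 3: the upper bound.* By (A.8), (A.9), and (A.13),
$$U(b_m)-U(b_1)\le2\sum_{j\ge1}|1-v_j|\,\mathrm{df}(t_j)=o(R^*).$$
Together with (A.3) and (A.10), this gives the upper bound in part b. It also gives $L(b_m)=R(b_m)+o(R^*)$.

*Step 4: the lower bound.* Write $s=s(t_0)$, $q=q(t_0)$, $\theta=\theta_{0,m}$, and $B=\sum sq^2\mu^2$. Since $sq^2=q^2-q^3=s-2s^2+s^3$, Lemma A.1 gives
$$\sum sq^2Z^2=B+\sum sq^2+o(R^*).$$
Thus (A.11) becomes
$$B\le\sum s^2q+o(R^*),\tag{A.15}$$
with equality if $t_0>1$. Now $b_m=s+q(1-W)$, so (A.12) yields
$$R(b_m)\ge R(s)-(1+2\theta)B+2\sum sq(1-W).\tag{A.16}$$

By passing to subsequences, we may assume that $t_0$ is bounded or tends to infinity. In the first case $B=o(R^*)$, and the lower bound follows.

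In the second case, (A.7) and (A.14) give $\theta\le\alpha/(2-2\alpha)+o(1)<1$. Then (A.5) gives $1-W\ge\theta s$. By (A.15), the last term of (A.16) is at least $2\theta B-o(R^*)$. Hence
$$R(b_m)\ge R(s)-B-o(R^*).$$
On the other hand, (A.7) and (A.15) give
$$R(s)\ge B+\sum s^2\ge(4r+1)B-o(R^*).$$
These two inequalities and (A.10) complete part b.

*Step 5: sharpness.* If $\mu_k^2=n/\kappa_k$, then $R(b)$ is minimized over all vectors $b$ by $\mu^2/(1+\mu^2)=s(n)$. Here $R^*\asymp n^\alpha$, and the ratio tends to 1.

If $\mu=(\sqrt n,0,\dots,0)$, then $R^*\asymp n^{1/(4r+1)}$, and (A.10) forces $t_0\to\infty$. Therefore $s_1\to1$ and $\|q\mu\|^2\sim B$. Equality in (A.15) gives
$$\sum s^2\sim\frac{4r}{4r+1}R^*.$$

Suppose that $t_1\ge\epsilon t_0$ along a subsequence, and consider the equality (A.11) with $i=1$. Its first coordinate contributes $o(R^*)$, because $u_{1,1}^2=O(R^*)$ and $q_1(t_1)\to0$. The other coordinates contribute at most $\sum s(t_1)q(t_1)^2+o(R^*)$. It follows that $\sum s(t_1)^2q(t_1)=o(R^*)$, contrary to (A.6) and (A.7).

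So $t_1=o(t_0)$, and (A.14) gives $\sum_{j\ge1}t_j=o(t_0)$. By (A.5) and (A.6), $\|b_\infty\|^2\sim\sum s^2$. Finally, at halting, $t=0$ is at least as good as $t=1$ in (A.9). Hence $u_{\infty,1}=O(1)$. Since $Z_1\sim\mu_1$, we get $\|(1-b_\infty)\mu\|=O(1)$. This proves part c. ∎

### Proof of Theorem 3

Work on $\mathcal E$. Put
$$\rho_m=\rho(u_m),\qquad \Gamma_m=\Gamma(S_{t_m},u_m),\qquad T_m=\sum_{j<m}t_j,\qquad E_m(a)=\sum_{\kappa_k\le a}u_{m,k}^2 .$$
Both $\rho_m$ and $E_m(a)$ are nonincreasing in $m$.

*Step 1: each step gains at its own scale.* We have
$$E_m(a)\le C\rho_ma^\alpha\qquad\text{for all }a>0.\tag{A.17}$$
For $1\le a\le N^{2r}$, this follows from $\Gamma(S_a,u_m)\ge\frac34E_m(a)$. For larger $a$, use $\Gamma(S_{N^{2r}},u_m)\ge c\|u_m\|^2$. For $a<1$, use $E_m(a)\le E_m(1)$ and the fact that $E_m(a)=0$ for $a<c_1$.

If $t_j>0$, then $\Gamma_j\ge c\rho_jt_j^\alpha$. Summing (A.17) over dyadic intervals shows that
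$$\sum_{\kappa>t_j/\delta}(2t_j/\kappa)\,u_j^2\le C\delta^{1-\alpha}\rho_jt_j^\alpha .$$
We can therefore fix a small constant $\delta\in(0,1)$ such that, at every such step,
$$E_j(\delta t_j)\le\tfrac14\Gamma_j,\qquad \sum_{\kappa>t_j/\delta}\{1-q(t_j)^2\}u_j^2\le\tfrac14\Gamma_j .\tag{A.18}$$
The first inequality implies
$$E_m(\delta t_j)\le\sum_{\kappa>\delta t_j}\{1-q(t_j)^2\}u_m^2\tag{A.19}$$
for $m=j$. This remains true for all $m\ge j$, because later steps multiply the residuals by nonnegative factors that are nondecreasing in $k$.

*Step 2: the number of steps.* Group the steps with $t_j>0$ according to dyadic intervals $\rho_j\in[p,2p)$ and $t_j\in[a,2a)$. Since $2<\rho_j\le Ce^{2\ell}$ and $1\le t_j\le N^{2r}$, there are at most $C\ell^2$ groups.

At the first step of a group, $E_j(2a/\delta)\le Cpa^\alpha$ by (A.17). By (A.18), each step of the group lowers this quantity by at least $\frac34\Gamma_j\ge cpa^\alpha$. So each group has a bounded number of steps.

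*Step 3: a bound at a given scale.* Suppose that $\tau$ satisfies
$$\tau^\alpha\ge\ell^2,\qquad \sum e^{-2\tau/\kappa}\mu^2\le\tau^\alpha.\tag{A.20}$$
We show that $L(b_\infty)\le C\tau^\alpha$. By (A.20), (A.1), and (A.6),
$$\sum_{\kappa>\tau}\mu^2\le e^2\tau^\alpha,\qquad \sum\min(1,a/\kappa)\,\xi^2\le Ca^\alpha\quad(a\ge\tau).\tag{A.21}$$
Write the error $b_mZ-\mu$ as $\xi-u_m$ where $\kappa\le\tau$, and as $b_m\xi-(1-b_m)\mu$ elsewhere. Then (A.5) and (A.21) give
$$L(b_m)\le2E_m(\tau)+C(\tau+T_m)^\alpha .$$
By (A.4) and (A.8), it suffices to find one $m$ with $T_m\le C\tau$ and $E_m(\tau)\le C\tau^\alpha$.

Put $K=1+1/\delta$. Let $m$ be the first index at which the learner abstains, or $t_m>\tau/\delta$, or $T_m\ge K\tau$. Then $T_m\le2K\tau$. There are three cases.

(i) If the learner abstains, then $\rho_m\le2$, and (A.17) applies.

(ii) If $t_m>\tau/\delta$, then (A.18) and (A.21) give
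$$\Gamma_m\le\tfrac43\sum_{\kappa>\tau}\min(1,2t_m/\kappa)Z^2\le Ct_m^\alpha .$$
So $\rho_m\le C$, and (A.17) applies again.

(iii) If $T_m\ge K\tau$, let $t_j\le\tau/\delta$ be the largest of $t_0,\dots,t_{m-1}$. For $\kappa>\delta t_j$ and $i<m$, we have $s(t_i)\ge t_i/(K\kappa)$. Hence $1-b_m\le e^{-\tau/\kappa}$ on these coordinates. By (A.19)–(A.21),
$$E_m(\tau)\le2\sum\min\{1,2\tau/(\delta\kappa)\}\,e^{-2\tau/\kappa}Z^2\le C\tau^\alpha .$$

*Step 4: comparison with any schedule.* A nonrandom schedule has residual multiplier $D(\kappa)=\prod_j\{1-\nu_jt_j/(t_j+\kappa)\}$. Both $D(\kappa)$ and
$$-\kappa\log D(\kappa)=\sum_j\int_{(1-\nu_j)t_j}^{t_j}\frac{\kappa}{\kappa+y}\,dy$$
are nondecreasing in $\kappa$. Let $a=\inf\{\kappa>0:D(\kappa)\ge1/e\}$. Then $e^{-a/\kappa}\le D(\kappa)\le1/e$ for $\kappa\le a$, and $D(\kappa)\ge1/e$ otherwise. The risk $R$ of the schedule therefore satisfies
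$$R\ge c\Big(\sum e^{-2a/\kappa}\mu^2+\#\{k:\kappa_k\le a\}\Big).$$

If $a<\kappa_N$, the count is at least $ca^\alpha-1$. Define $\tau$ by $\tau^\alpha=a^\alpha+\sum e^{-2a/\kappa}\mu^2+\ell^2$. Then (A.20) holds, and Step 3 gives $L(b_\infty)\le C(R+\ell^2)$.

If $a\ge\kappa_N$, then $R\ge cN$. By (A.17) at halting,
$$L(b_\infty)\le2\|u_\infty\|^2+2\|\xi\|^2\le C(N+\ell).$$
Taking the infimum over schedules and adding $\chi\le C\ell$ finishes the proof. ∎

### Proof of Theorem 4

Each step that is not an abstention lowers $\|u_m\|^2$ by at least $\nu\min_S\mathrm{pen}(S)>0$. So the algorithm halts.

Hsu, Kakade, and Zhang (2012) showed that under (2), for positive semidefinite $S$ and $w>0$, with probability at least $1-e^{-w}$,
$$\varepsilon^TS\varepsilon\le\sigma^2\big\{\mathrm{tr}\,S+2\sqrt{w\,\mathrm{tr}\,S^2}+2w\|S\|_{\rm op}\big\}.$$
If the eigenvalues lie in $[0,1]$, this implies
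$$\varepsilon^TS\varepsilon\le\sigma^2(2\,\mathrm{tr}\,S+3w).\tag{A.22}$$
Thus, with probability at least $1-\pi$, we have $\varepsilon^TS\varepsilon\le\frac3{16}\mathrm{pen}(S)$ throughout the family.

Write $S=S_{(m)}$, $u=u_m$, and $\Gamma=u^T(2S-S^2)u\ge u^TSu$. Since $f-\widehat F_m=u-\varepsilon$, the change in squared error is
$$-2\nu u^TSu+\nu^2\|Su\|^2+2\nu\varepsilon^TSu\ \le\ -\nu\Gamma+2\nu\sqrt{\Gamma\,\varepsilon^TS\varepsilon}.\tag{A.23}$$
Because $\mathrm{pen}(S)\le\Gamma$, this is at most $-\nu(1-\sqrt3/2)\Gamma\le-\nu\Gamma/8$. ∎

### Proof of Theorem 5

Let $V^*$ attain the minimum in (3). Put $g=P_{V^*}f$ and $p=\mathrm{pen}(V^*)$. By (A.22), with probability at least $1-\pi$,
$$\|P_{V+\mathbb Rg}\,\varepsilon\|^2\le\sigma^2(2\dim V+2+3w_V)\le\mathrm{pen}(V)/4\qquad\text{for all }V\in\mathcal V.\tag{A.24}$$
On this event, (A.23) shows that $\|\widehat F_m-f\|$ is nonincreasing in $m$.

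We compare boosting with an ideal run that fits a fraction $\nu$ of what remains of $g$ at each step. Let $V_m$ be the subspace selected for $u_m$, and put
$$g_m=(1-\nu)^mg,\qquad a_m=f-\widehat F_m-g_m,\qquad z_m=P_{V_m}u_m-g_m .$$
Then $a_0=f-g$, $a_{m+1}=a_m-\nu z_m$, and $u_m-g_m=a_m+\varepsilon$. Since $g_m\in V^*$, the definition of the selector gives
$$\|z_m\|^2-2\langle a_m+\varepsilon,z_m\rangle\le p-\mathrm{pen}(V_m).$$
Using $1-\nu\ge1/4$ and $z_m\in V_m+\mathbb Rg$, we obtain
$$\begin{aligned}\|a_{m+1}\|^2-\|a_m\|^2&\le\nu\big\{2\langle\varepsilon,z_m\rangle-(1-\nu)\|z_m\|^2+p-\mathrm{pen}(V_m)\big\}\\&\le\nu\big\{4\|P_{V_m+\mathbb Rg}\,\varepsilon\|^2+p-\mathrm{pen}(V_m)\big\}\ \le\ 2\nu p .\end{aligned}$$
The last inequality uses (A.24) with $V=V_m$, or with $V=V^*$ if the learner abstains.

Let $\Lambda=\log(e+\|f\|^2/p)$ and $m=\lceil\Lambda/\nu\rceil$. Then $m\nu\le2\Lambda$ and $\|f\|\,\|g_m\|\le p$. Since $\|f-\widehat F_m\|\le\|f\|$,
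$$\|f-\widehat F_m\|^2\le\|a_m\|^2+2\langle f-\widehat F_m,g_m\rangle\le\|f-g\|^2+4p\Lambda+2p .$$
Monotonicity carries this bound to $m=\infty$, and $\Lambda\ge1$ gives (3). ∎

### Proof of Proposition 2

All vectors denoted by $e$ below are distinct coordinate vectors.

a. Let $\theta=n^{-1/4}$ and $f=\sqrt n\,e_1+e_2$. Let $V_\pm$ be spanned by $e_1\cos\theta\pm e_2\sin\theta$. Consider the event that $Y_2<0$ and $|\varepsilon_1|,|\varepsilon_2|\le\log n$. Its probability tends to $\Phi(-1)>1/8$.

On this event, for large $n$, the first step selects $V_-$. The residual is orthogonal to $V_-$, and its projection on $V_+$ has length
$$|Y_1\sin\theta+Y_2\cos\theta|\sin2\theta\to2 .$$
The learner therefore abstains at the second step, and $\widehat F_\infty\in V_-$. The claim follows from
$$\|f-P_{V_-}f\|^2-\|f-P_{V_+}f\|^2=4\sqrt n\sin\theta\cos\theta\sim4n^{1/4}.$$

b. Put $f=\sqrt n\,e_0$, $a=\sqrt{2\log n}$, $M=\lfloor\frac38\log_2n\rfloor$, and $J=\lfloor(n-1)/M\rfloor$. Take the line $\mathbb Re_0$ and the lines
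$$\mathbb R(e_0+\theta_ie_{ij}),\qquad \theta_i=2^ia/\sqrt n,\qquad 0\le i<M,\quad 1\le j\le J.$$
We call $i$ the level. With probability tending to 1, the conclusion of Theorem 4 holds, all noise coordinates are at most $(1+o(1))a$ in absolute value, and $\max_j\varepsilon_{ij}=(1+o(1))a$ uniformly in $i$.

We show by induction that, for $m<M$, step $m$ selects a line of level $m$ and lowers the corresponding residual coordinate by $(\frac12+o(1))a$. The induction also shows that the $e_0$-coordinate of $u_m$ is $y_m=2^{-m}\sqrt n+O(a)$.

If $z$ is the current $e_{ij}$-coordinate, then the gain of line $(i,j)$ is
$$y_m^2+\frac{2\theta_iy_mz-\theta_i^2y_m^2+\theta_i^2z^2}{1+\theta_i^2},\qquad \theta_iy_m=(1+o(1))2^{i-m}a .$$
The fraction reaches $(1+o(1))a^2$ at level $m$, and it is at most $(\frac34+o(1))a^2$ at every other level. Moreover, $y_m^2\ge n^{1/4}/2$ exceeds the common penalty. So level $m$ is selected. The projection is $(y_m+o(1))(e_0+\theta_me_{mj})$, and half of it is subtracted. This completes the induction.

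After $M$ steps, the error has one coordinate of size $(\frac12+o(1))a$ at each level, and $\|\widehat F_M-f\|^2\le Cn^{1/4}$. Every later nonzero fit $h_m=P_{V_m}u_m$ has norm at least 1. By Theorem 4,
$$\sum_{m\ge M}\|h_m\|\le\sum_{m\ge M}\|h_m\|^2\le Cn^{1/4}.$$
A coordinate of level $i\le M/2$ can therefore change afterward by at most $C\theta_in^{1/4}=o(a)$. Hence $\|\widehat F_\infty-f\|^2\ge cMa^2\ge c\log^2n$. ∎
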